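# A tight bound on the capacity gap of $k$-resource elastic relaxations for the Resource Constrained Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast lower bounds for the Resource Constrained Project Scheduling Problem (RCPSP) replace precedence relations by time windows and examine the resources one or two at a time. In this paper, we determine how large an overload can be missed when $k$ of the $d$ resources are examined at a time. Capacities are constant and tasks are elastic: they may run at any rate, but use their resources in fixed proportions. If every $k$ resources admit a common schedule, then the worst-case factor by which capacities must be multiplied to schedule all resources together is
$$\Theta\Big(\min\Big\{\log d,\ 1+\frac{d-k}{\sqrt d}\Big\}\Big).$$
Thus single resources, pairs, and sets of $d-\sqrt d\log d$ resources give guarantees of the same order. The lower bound persists for unit-length tasks whose $k$-resource subproblems are solved exactly without preemption. For ordinary preemptive tasks using at most $\Delta$ resources each, feasibility on every single resource implies joint feasibility with a factor $O(\log 2\Delta)$, which is also tight.

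## 1. Introduction

The RCPSP is strongly NP-hard, and many of its lower bounds come from proving that a relaxation is infeasible for a trial deadline. We consider the problem that remains once the deadline and the precedence relations have been converted into time windows. It has a finite set of tasks $N$ and a set $R$ of $d$ renewable resources. Capacities are constant and normalized to 1. Each task $j$ has:

- $p_j>0$ – its processing time;
- $a_{jX}\ge0$ – its demand for resource $X$;
- $I_j=[r_j,D_j)$ – its window, from release time to deadline, of length $|I_j|\ge p_j$.

The *work* of $j$ on $X$ is $w_{jX}=a_{jX}p_j$. An *elastic schedule* is a family of step functions $f_j\ge0$, where $f_j$ vanishes outside $I_j$ and has integral 1. Its *load* on $X$ at time $t$ is $\sum_j w_{jX}f_j(t)$. Ordinary preemptive schedules are those with $f_j(t)\in\{0,1/p_j\}$. For $K\subseteq R$, let
$$s(K)=\min_f\ \max_{X\in K}\ \max_t\ \sum_{j\in N}w_{jX}f_j(t).$$
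This is the value of a linear program, since $f_j$ can be averaged between consecutive window endpoints. If $s(K)>1$, the trial deadline is refuted.

Classical tests take $|K|=1$. Arkhipov, Battaïa and Lazarev (2019) improved benchmark bounds by taking pairs of resources and preserving the proportion in which each task uses them. This raises two questions. How much of the interaction between resources do pairs capture? If it is little, how large must the sets be?

We answer both in the worst case. Suppose that $s(K)\le1$ for every set of $k$ resources. We prove that the largest possible value of $s(R)$ has order $\min\{\log d,\ 1+(d-k)/\sqrt d\}$ for all $d\ge2$ and $1\le k\le d$. In particular:

- Single resources already determine $s(R)$ within a factor $4\ln 2d$, whatever the number of tasks and the horizon.
- The order of this factor does not improve for any $k\le d-\sqrt d\log d$.
- The factor is bounded if and only if $d-k=O(\sqrt d)$, and it tends to 1 if $d-k=o(\sqrt d)$.

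All these factors concern capacity for given windows. They are not lower bounds on ratios of makespans.

Section 2 reviews related work, and Section 3 proves the estimate. Section 4 treats tasks that must run at their nominal rate. Section 5 discusses limitations and open questions.

## 2. Previous research

The closest results fall into four groups.

*1. Single-resource bounds.* Horn (1974) characterized preemptive feasibility by interval inequalities on one machine and by a maximum flow on identical machines. Baptiste, Le Pape and Nuijten (1999) studied the fully elastic relaxation and energetic tests for a cumulative resource. Running each task as in the schedule of the resource it demands most gives the elementary estimate $s(R)\le d\max_X s(\{X\})$.

*2. Bounds that couple resources.* Arkhipov et al. (2019) evaluate pairs by a geometric algorithm, which also handles compulsory parts and time-dependent capacities. The bounds of Mingozzi, Maniezzo, Ricciardelli and Bianco (1998) and Brucker and Knust (2000) couple all resources through large linear programs. We know of no earlier worst-case analysis of the intermediate levels.

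*3. Approximation with several resources.* Sarpatwar, Schieber and Shachnai (2018) minimize the number of hosts for preemptive tasks with windows, in slotted time with horizon $T$. For fixed $d$ and windows with slack, they round a configuration program over all resources. The ratio is $O(\log d)$ for long windows and $O(\log d\log^*T)$ otherwise. Azar, Das and Sun (2026) show that the single-resource volume bound is asymptotically almost attained for small demands without windows.

*4. Related techniques.* Our question is a quantitative Helly-type question in the sense of Bárány, Katchalski and Pach (1982). Several known ideas enter the proofs:

- Lemma 1 is the cut form of Horn's flow test, as used by Chen, Megow and Schewior (2018).
- Lemma 2 consists of standard estimates for the Hardy–Littlewood maximal function.
- The charging in Lemma 4 adapts the grouping of Fernandez de la Vega and Lueker (1981).
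- Repeated halving of a set of resources, used in Section 3.3, appears in online load balancing (Azar, Naor and Rom, 1995).
- The logarithmic cost of reducing laxity in Theorem 3 is closely related to a lower bound of Chen et al. (2018), refined by Im, Moseley, Pruhs and Stein (2017). The rounding there follows Bansal, Korula, Nagarajan and Srinivasan (2012).

## 3. A tight estimate of the capacity gap

**Problem 1.** Given $d\ge2$ and $1\le k\le d$, find the least number $\gamma(d,k)$ with the following property. Every instance with $d$ resources in which $s(K)\le1$ for all $k$-element sets $K$ satisfies $s(R)\le\gamma(d,k)$.

Clearly $\gamma(d,k)\ge1$. Throughout, we write
$$u=d-k,\qquad x=u/\sqrt d .$$
The solution rests on three procedures.

**Procedure 1. Spreading.** Each resource accepts each task on most of its window, and the task runs where all its resources accept it.

**Procedure 2. Moving packets.** A schedule for $k$ resources is repaired so that the other $u$ are not overloaded too heavily. The repaired schedules are then averaged.

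**Procedure 3. Nested construction.** An instance is built whose overload disappears, up to a constant factor, when any $u$ resources are removed.

### 3.1. Procedure 1: spreading

Define the *density* of resource $X$ by
$$\kappa_X=\sup_J\frac1{|J|}\sum_{j:\,I_j\subseteq J}w_{jX},$$
where $J$ ranges over intervals. Evidently $\kappa_X\le s(\{X\})$. Below, $E$ always denotes a finite union of bounded intervals, $|E|$ is its measure, and $y^+=\max\{y,0\}$.

**Lemma 1.** *Let $h_j\ge0$, $0\le\ell_j\le|I_j|$ and $c\ge0$. Step functions $z_j$ with values in $[0,1]$, vanishing outside $I_j$ and satisfying $\int z_j=|I_j|-\ell_j$ and $\sum_jh_jz_j\le c$, exist if and only if*
$$\sum_j h_j\big(|E\cap I_j|-\ell_j\big)^+\le c|E|\quad\text{for every }E. \tag{1}$$

**Proof.** Necessity follows by integrating over $E$. For sufficiency, cut time into cells at the window endpoints. Build a network with the following arcs: from a source to each task $j$, of capacity $h_j(|I_j|-\ell_j)$; from $j$ to each cell $Q\subseteq I_j$, of capacity $h_j|Q|$; and from each cell $Q$ to a sink, of capacity $c|Q|$.

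The cheapest cut whose source-side cells have union $E$ has capacity
$$c|E|+\sum_jh_j\min\{|I_j|-\ell_j,\ |I_j\setminus E|\}.$$
By (1), this is at least $\sum_jh_j(|I_j|-\ell_j)$. A maximum flow therefore saturates the source arcs and defines the functions $z_j$. Tasks with $h_j=0$ can be treated arbitrarily. □

For $\lambda\ge1$, let $E_\lambda$ be the union of all open intervals $J$ with $|J|\le\lambda|E\cap J|$. This set contains the interior of $E$, and each of its components meets that interior. Hence it is again a finite union of intervals.

**Lemma 2.** *We have (a) $|E_\lambda|\le2\lambda|E|$, and (b) $|E_\lambda\cap I|\ge\min\{|I|,\lambda|E\cap I|\}$ for every bounded interval $I$.*

**Proof.** (a) A compact subset of $E_\lambda$ is covered by finitely many of the intervals $J$. A minimal such cover contains each point at most twice, so its total length is at most $2\lambda|E|$.

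(b) Take $I$ open, and let $F$ be the union of those intervals $J$ that lie in $I$. If $F=I$, we are done. Otherwise every component $C$ of $F$ satisfies $|C|\ge\lambda|E\cap C|$, or else a slightly longer subinterval of $I$ would qualify. Since $F$ contains the interior of $E\cap I$, summing over components proves the claim. □

**Lemma 3.** *Let $\delta_X\in(0,1/2]$ be numbers such that $\sum_{X:\,w_{jX}>0}\delta_X\le1/2$ for every task $j$. Then there is an elastic schedule with $f_j\le2/|I_j|$ whose load on each $X$ is at most $4\kappa_X\ln(1/\delta_X)$.*

**Proof.** Fix $X$ and $E$, and let $0<\theta\le1$. A window with $|E\cap I_j|>\theta|I_j|$ lies, up to an endpoint, in a component of $E_{1/\theta}$. By Lemma 2(a), the tasks with such windows have total work at most $2\kappa_X|E|/\theta$ on $X$. Therefore
$$\sum_j\frac{w_{jX}}{|I_j|}\big(|E\cap I_j|-\delta_X|I_j|\big)^+
=\int_{\delta_X}^1\ \sum_{j:\,|E\cap I_j|>\theta|I_j|}w_{jX}\ d\theta
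\le2\kappa_X|E|\ln\frac1{\delta_X}.$$
Lemma 1 gives functions $z^X_j$ with values in $[0,1]$ such that
$$\int z^X_j=(1-\delta_X)|I_j|,\qquad \sum_j\frac{w_{jX}}{|I_j|}z_j^X\le2\kappa_X\ln\frac1{\delta_X}.$$
On $I_j$, let $z_j$ be the minimum of $z_j^X$ over the resources used by $j$, or 1 if there are none. Since $1-z_j\le\sum_{X:\,w_{jX}>0}(1-z_j^X)$, we have $\int z_j\ge|I_j|/2$. The functions $f_j=z_j/\int z_j$ form the required schedule. □

### 3.2. Procedure 2: moving packets

A schedule that respects a set $K$ of resources may rely on particular tasks running simultaneously. We therefore move simultaneous work in packets, each of which adds at most one unit of load to any resource of $K$.

**Lemma 4.** *Let $R=K\cup U$ be a partition with $|U|=u\ge1$. Suppose that $s(K)\le1$ and that $\kappa_Z\le1$ for all $Z\in U$. For every $B>0$, there is an elastic schedule with load at most $1+24u/B$ on each resource of $K$ and $O(B+\ln^2 2u)$ on each resource of $U$.*

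**Proof.** Take a schedule $f$ with load at most 1 on $K$. Cut time into cells on which $f$ is constant, with cuts at all endpoints and midpoints of windows. A *piece* $(j,Q,\varphi)$ is the execution of $j$ at rate $\varphi$ throughout a cell $Q\subseteq I_j$. Its *weight* is $\varphi\sum_{Z\in U}w_{jZ}$. The piece is *forward* if $Q$ lies in the left half of $I_j$, and *backward* otherwise. We treat the forward pieces; the backward ones are treated in the same way with time reversed.

*Forming packets.* In each cell $Q$, sort the forward pieces by nondecreasing deadline. Cut this list into consecutive packets of weight exactly $B$, splitting pieces when necessary. The last packet may be lighter. For a packet $\pi$, put $g_{\pi X}=\sum_{(j,Q,\varphi)\in\pi}\varphi w_{jX}$. Then
$$g_{\pi X}\le1\quad(X\in K),\qquad\sum_{Z\in U}g_{\pi Z}\le B. \tag{2}$$
Let $i^*=\lceil\log_2u\rceil$. For $Z\in U$, the *class* of a positive entry $g_{\pi Z}$ is the largest $i\in\{0,\dots,i^*\}$ with $g_{\pi Z}\le2^{-i}B$. A packet has at most $2^{i+1}$ entries of class $i$. This follows from (2) for $i<i^*$, and from $u\le2^{i^*}$ for $i=i^*$.

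The first packet of each cell stays in place. Every other packet $\pi$ of a cell $Q$ becomes a task of an auxiliary instance. Its window runs from the left endpoint of $Q$ to the earliest deadline of its pieces. This window contains $Q$ and lies in the window of every task in $\pi$. The auxiliary task has:

- work $|Q|$ on a new resource $*$;
- work $|Q|g_{\pi Z}$ on a new resource $(Z,i)$, for each entry $g_{\pi Z}$ of class $i$.

*Auxiliary densities.* Fix an interval $J=[t_1,t_2)$. Consider a cell $Q$ with an auxiliary task whose window lies in $J$. Then $Q\subseteq J$, and these tasks are the packets numbered $2,\dots,n_Q$ for some $n_Q$.

A piece of task $j$ in packets $1,\dots,n_Q-1$ has $D_j\le t_2$, by the sorting. Being forward, it also has $(r_j+D_j)/2\ge t_1$. Hence $I_j\subseteq[2t_1-t_2,t_2)$, an interval of length $2|J|$. Over all such cells, packets $1,\dots,n_Q-1$ therefore contain work at most $2|J|$ on each $Z\in U$.

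Each of these packets has weight $B$, so $\sum_Q(n_Q-1)|Q|B\le2u|J|$. Moreover, packet $n_Q$ has work at most $2^{-i}B|Q|$ on $(Z,i)$. It follows that
$$\kappa_*\le2u/B,\qquad\kappa_{(Z,i)}\le2+2^{-i}B .$$

*Rescheduling.* Apply Lemma 3 to the auxiliary instance with $\delta_*=1/4$ and $\delta_{(Z,i)}=4^{-i-2}$. Its hypothesis holds because $\frac14+\sum_{i\ge0}2^{i+1}4^{-i-2}=\frac12$. If $\pi$ receives the function $f_\pi$, execute each of its pieces $(j,Q,\varphi)$ at rate $\varphi|Q|f_\pi(t)$. This preserves the amount executed and respects the windows.

By (2), the load of the moved packets on any $X\in K$ is at most their load on $*$. The latter is at most $(8\ln4)u/B<12u/B$. Their load on $Z\in U$ is at most
$$\sum_{i=0}^{i^*}4(2+2^{-i}B)(i+2)\ln4=O(B+\ln^22u).$$
The same bounds hold for the moved backward packets. Finally, the packets that stay in place have total load at most 1 on each resource of $K$ and at most $2B$ on each resource of $U$. □

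**Theorem 1.** *There is an absolute constant $C$ such that $\gamma(d,k)\le\min\{4\ln2d,\ 1+Cx\}$.*

**Proof.** The hypothesis of Problem 1 gives $\kappa_X\le1$ for all $X$. Lemma 3 with $\delta_X=1/(2d)$ proves the first bound.

The second is trivial for $u=0$. Otherwise, apply Lemma 4 with $B=\sqrt d$ to every $u$-element set $U$, and average the resulting schedules. Each resource belongs to a fraction $u/d$ of these sets. Its load is therefore at most
$$1+\frac{24u}{\sqrt d}+\frac ud\,O\big(\sqrt d+\ln^22d\big)=1+O(x).\qquad\square$$

### 3.3. Procedure 3: nested construction

The instance has $L$ levels of nested windows, and resources play two roles. In the first role, they make tasks of different levels conflict unless each task runs in a small part of its window, called its *pattern*. In the second role, they act as *guards* that keep tasks out of their patterns. Removing any $u$ resources removes a guard from almost every task, and the unguarded times are spread evenly.

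Put
$$L=\big\lfloor\min\{x/48,\ (\log_2d)/10\}\big\rfloor. \tag{3}$$
In this subsection, $L\ge2$ and $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant. Let
$$\nu=\lceil2\log_2L\rceil,\qquad m=\big\lfloor\sqrt d/(6L)\big\rfloor .$$
Let $q$ be the power of two with $8m\le q<16m$, and put $b=2^\nu q$ and $M=2^\nu(b-1)$. Then $L^2\le2^\nu<2L^2$, $m\ge\sqrt d/(12L)$ and $M\le12L^3\sqrt d$. Consequently,
$$bm\le d,\qquad um\ge4d,\qquad q\ge d^{1/3},\qquad d2^{-L}/M\ge d^{1/3}. \tag{4}$$

Let $V$ be a vector space over $\mathbb F_2$ with $b$ elements. A *position* is a pair $\omega=(i,v)\in\{1,\dots,\nu\}\times V$, and $i$ is its *rank*. Consider sets of positions of the form
$$\bigcup_{i=1}^{\nu}\ \{i\}\times(v_i+W),$$
where $W$ is a linear subspace of $V$. Such a set is a *pattern* if $W$ has codimension $\nu$, and a *label* if $W$ has codimension 1. A pattern has $q$ positions of each rank. There are $M$ labels, and each position lies in half of them.

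**Lemma 5.** *(a) If a position $\omega$ is outside a pattern $P$, then exactly $2^{\nu-1}$ labels contain $P$ and miss $\omega$.*

*(b) For a uniformly random pattern $P$, a label $\Lambda$ and positions $\omega\ne\omega'$,*
$$\Pr[P\subseteq\Lambda]=\frac{2^\nu-1}M,\qquad\Pr[\omega\in P\mid P\subseteq\Lambda]=2^{1-\nu}\,\mathbf 1\{\omega\in\Lambda\},$$
$$\Pr[\omega\in P]=2^{-\nu},\qquad\Pr[\omega\in P\mid\omega'\in P]\le2^{-\nu}.$$

**Proof.** The labels containing $P$ correspond to the nonzero linear forms on $V/W$. Exactly $2^{\nu-1}$ of these equal 1 on a given nonzero vector, which proves (a).

A uniform pattern is obtained by choosing $W,v_1,\dots,v_\nu$ uniformly and independently. The subspace $W$ lies in a given linear hyperplane with probability $(2^\nu-1)/(b-1)$. All $v_i$ lie in prescribed cosets of this hyperplane with probability $2^{-\nu}$, and they are then uniform in these cosets. This gives the first two formulas, and the third is immediate.

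The last probability equals $2^{-\nu}$ if the ranks differ, and $(q-1)/(b-1)\le2^{-\nu}$ if they agree. □

**Lemma 6.** *Each resource $X$ can be given labels $\Lambda_1(X),\dots,\Lambda_L(X)$ with the following property. For all positions $\omega_1,\dots,\omega_L$, each $n\le L$ and each label $\Lambda\not\ni\omega_n$, at least $d2^{-L}/M$ resources $X$ satisfy*
$$\Lambda_n(X)=\Lambda\quad\text{and}\quad\omega_{n'}\notin\Lambda_{n'}(X)\ \text{ for all }n'\le L.$$

**Proof.** Choose all labels uniformly and independently. Each count is binomial with mean $2d2^{-L}/M$. By the Chernoff bound and (4), it falls below half its mean with probability at most $\exp(-d^{1/3}/4)$. There are at most $(\nu b)^LLM=\exp(O(\log^2d))$ counts, so some choice works. □

Fix such labels.

*Time structure.* An *allocation* is a family $(R_v)_{v\in V}$ of disjoint $m$-element subsets of $R$. Allocations exist by (4). Put $\mu_i=3\cdot4^{-i}$ for $i<\nu$ and $\mu_\nu=4^{1-\nu}$. Then
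$$\sum_i\mu_i=1,\qquad\mu_i\ge3\cdot4^{-i},\qquad\sum_i2^i\mu_i\le3. \tag{5}$$
The horizon $[0,1)$ is the only *segment* of level 0. For $n=1,\dots,L$, divide each segment of level $n-1$ into equal *blocks* of level $n$, one for each allocation. Then divide each such block $I$ into segments $I(\omega)$ of level $n$, one for each position $\omega=(i,v)$, with $|I(\omega)|=\mu_i|I|/b$.

A time $t$ thus determines an allocation and a position $\omega_n(t)$ at each level. Resource $X$ is *active* in a block of level $n$ if $\omega_{n'}(t)\notin\Lambda_{n'}(X)$ for all $n'<n$. This condition is the same for all $t$ in the block.

*Tasks.* Let $I$ be a block of level $n$ with allocation $(R_v)$. It is the window of one task for every pair $(P,\zeta)$, where $P$ is a pattern and $\zeta$ assigns a guard $\zeta(i,v)\in R_v$ to each $(i,v)\in P$. Let $N_0$ be the number of these pairs. The work of task $(P,\zeta)$ on $X$ is
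$$\frac{|I|}{N_0}\left(\frac M{2^\nu-1}\,\mathbf 1\{X\text{ active},\ P\subseteq\Lambda_n(X)\}+\frac{2^\nu m}L\sum_{(i,v)\in P}2^{-i}\,\mathbf 1\{\zeta(i,v)=X\}\right). \tag{6}$$
Windows and works are all that matter for elastic schedules.

**Lemma 7.** *This instance satisfies $s(R)\ge L/8$.*

**Proof.** At time $t$, let $\omega_n=(i_n,v_n)$ and $(R^n_v)$ be the position and the allocation of level $n$. Define prices
$$y_X(t)=\frac{2^L}d\,\mathbf 1\{\omega_n\notin\Lambda_n(X)\text{ for all }n\}+\frac1{Lm}\sum_{n=1}^L2^{i_n}\,\mathbf 1\{X\in R^n_{v_n}\}.$$
A label contains half the positions of each rank, so the first indicator has integral $2^{-L}$. With (5), this gives $\int_0^1\sum_Xy_X(t)\,dt\le1+3=4$.

Let $j=(P,\zeta)$ be a task of a block $I$ of level $n$, and let $t\in I$. We claim that
$$\sum_Xw_{jX}\,y_X(t)\ge\frac{|I|}{2N_0}. \tag{7}$$

1. Suppose that $\omega_n\in P$. The guard $\zeta(\omega_n)$ alone contributes at least $(|I|/N_0)\,2^\nu/L^2\ge|I|/N_0$.
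2. Suppose that $\omega_n\notin P$. By Lemmas 5(a) and 6, at least $2^{\nu-1}d2^{-L}/M$ resources have a nonzero first term both in (6) and in $y_X(t)$. Together they contribute at least $(|I|/N_0)\,2^{\nu-1}/(2^\nu-1)$.

This proves (7). Now take any elastic schedule, multiply (7) by $f_j(t)$, integrate, and sum over all tasks. The blocks of each level have total length 1, so the right side becomes $L/2$. The left side is at most 4 times the largest load. □

**Lemma 8.** *This instance satisfies $s(K)\le20$ for every set $K$ of $k$ resources.*

**Proof.** Let $U=R\setminus K$. For an allocation, put $G=\{v:R_v\cap U\ne\emptyset\}$. Call the allocation and its blocks *good* if $G$ contains at least $q/2$ points of every affine subspace of $V$ of codimension $\nu$. Otherwise call them *bad*.

In a uniformly random allocation, $q/2$ specified sets $R_v$ all miss $U$ with probability at most $(1-u/d)^{mq/2}\le e^{-2q}$, by (4). There are at most $(2b)^\nu$ affine subspaces of codimension $\nu$. The fraction of bad allocations is therefore at most $(2b)^\nu2^qe^{-2q}\le1/(2L)$.

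*Computing loads.* Suppose that each task $j$ of a block $I$ of level $n$ executes a fraction $\sigma(j)$ of its work in some set of times. By (6) and Lemma 5(b), the resulting work on $X$ is
$$|I|\left(\mathbf 1\{X\text{ active}\}\ \mathbb E[\sigma\mid P\subseteq\Lambda_n(X)]+\frac1L\sum_{i'=1}^\nu2^{-i'}\,\mathbb E[\sigma\mid\zeta(i',v')=X]\right). \tag{8}$$
Expectations refer to a uniformly random task $(P,\zeta)$ of $I$. The point $v'$ is defined by $X\in R_{v'}$, and the second term is absent if there is no such point. The event $\zeta(i',v')=X$ includes $(i',v')\in P$ and has probability $2^{-\nu}/m$.

*Bad blocks.* Run the tasks of a bad block $I$ at constant rates on the part of $I$ not covered by bad blocks of deeper levels. Each deeper level covers at most a fraction $1/(2L)$ of $I$, so this part has measure at least $|I|/2$. These parts are disjoint for different bad blocks. By (8) with $\sigma=1$, all bad blocks together produce load at most $2(1+1/L)\le3$.

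*Good blocks.* In a good block $I$, choose $Z_v\in R_v\cap U$ for each $v\in G$. A position $(i,v)\in P$ is *open* for task $(P,\zeta)$ if $v\in G$ and $\zeta(i,v)=Z_v$. Divide the task equally among its open positions of the smallest rank that has any. Run the share of position $\omega$ at a constant rate on $I(\omega)$. A task with no open position runs at a constant rate on all of $I$.

Fix $X\in K$. Condition on $P$, and possibly on one event $\zeta(\omega')=X$. Under that event $\omega'$ is not open, because $X\notin U$. In each rank, at least $q/2-1\ge q/4\ge2m$ positions can still be open. All these positions are open independently, each with probability $1/m$.

Thus each rank has no open position with probability at most $e^{-2}<1/4$, independently of the other ranks. The task has no open position at all with probability at most $4^{-\nu}$. By symmetry within a rank, the expected share of a position $\omega$ of rank $i$ is at most
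$$4^{1-i}\cdot\frac4q\cdot\mathbf 1\{\omega\in P\}.$$

Substitute this in (8), apply Lemma 5(b), and divide by $|I(\omega)|\ge3\cdot4^{-i}|I|/b$. The shares sent to $I(\omega)$ produce a load on $X$ of at most
$$\frac{16}3\,2^\nu\left(2^{1-\nu}\,\mathbf 1\{X\text{ active},\ \omega\in\Lambda_n(X)\}+\frac{2^{-\nu}}L\right).$$
At a fixed time, the indicator equals 1 on at most one level, since $X$ is inactive at all deeper levels. The sum over levels is therefore at most $32/3+16/3=16$.

By (8), the tasks with no open position add at most $L(1+1/L)4^{-\nu}\le1$ over all levels. The total load on $X$ is at most $3+16+1=20$. □

### 3.4. The main estimate

**Theorem 2.** *For all $d\ge2$ and $1\le k\le d$,*
$$\gamma(d,k)=\Theta\Big(\min\Big\{\log d,\ 1+\frac{d-k}{\sqrt d}\Big\}\Big),$$
*with absolute implied constants.*

**Proof.** The upper bound is Theorem 1. If $d\ge d_0$ and $L\ge2$, divide all works in Section 3.3 by 20. Lemmas 7 and 8 then give $\gamma(d,k)\ge L/160$, which has the required order by (3). In the remaining cases the minimum is bounded by an absolute constant, and $\gamma(d,k)\ge1$ suffices. □

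## 4. Tasks running at their nominal rate

The lower bound is not an effect of elasticity. It also holds for exact reasoning on $k$ resources at a time, including the tightening of windows.

**Corollary 1.** *Let $d\ge d_0$, and suppose that $L$ in (3) is at least 2. There is an instance with unit processing times, integer window endpoints and no precedence relations such that:*

*(a) for any $k$ resources, any task and any unit slot in its window, some non-preemptive schedule respects these resources and places the task in that slot;*

*(b) every elastic schedule has load at least $L/168$ on some resource.*

**Proof.** The finitely many schedules in Lemma 8 have rational values and breakpoints. Scale time and work by a common integer so that all breakpoints and window endpoints are integers. Loads do not change.

Choose an integer $H\ge\max_{j,X}w_{jX}$ such that each of these schedules executes a multiple of $1/H$ of each task in each unit slot. Replace task $j$ by $H$ unit-length tasks with window $I_j$ and demands $w_{jX}/(21H)$.

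The schedules become non-preemptive, with load at most $20/21$ on their $k$ resources. Moving one task adds at most $1/21$, which proves (a). Averaging the $H$ copies of each task and applying Lemma 7 proves (b). □

The logarithmic upper bound extends to ordinary preemptive schedules, with interruptions allowed at arbitrary times. Let $\ell_j=|I_j|-p_j$ be the laxity of task $j$. If resource $X$ alone admits a preemptive schedule, then $a_{jX}\le1$ for all $j$ and, by Lemma 1,
$$\sum_ja_{jX}\big(|E\cap I_j|-\ell_j\big)^+\le|E|\quad\text{for every }E. \tag{9}$$
Condition (9) can be checked by one maximum flow computation.

**Theorem 3.** *Suppose that all demands are at most 1, that each task uses at most $\Delta\ge1$ resources, and that (9) holds for every resource. Then there is a preemptive schedule with load $O(\log2\Delta)$ on all resources. This order is best possible.*

**Proof.** We first find step functions $g_j$ with values in $[0,1]$, vanishing outside $I_j$, such that
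$$\int g_j\ge p_j,\qquad\sum_ja_{jX}g_j\le c\ \text{ for all }X,\qquad c=O(\log2\Delta).$$

*Tasks with $p_j\le|I_j|/2$.* Taking an interval for $E$ in (9) gives $\kappa_X\le1$. Apply Lemma 3 to these tasks with $\delta_X=1/(2\Delta)$, and put $g_j=p_jf_j\le1$. Their load is at most $4\ln2\Delta$.

*Tasks with $p_j>|I_j|/2$.* Here $|I_j|>2\ell_j$. Fix $E$, and consider such a task with $e_j=|E\cap I_j|>\ell_j/\Delta$. Let $i\ge0$ be the least integer with $2^ie_j\ge2\ell_j$. Then $i\le i^*=\lceil\log_22\Delta\rceil$, and Lemma 2(b) gives
$$|E_{2^i}\cap I_j|-\ell_j\ge2^{i-2}e_j.$$
Indeed, the left side is at least $e_j/2$ if $i=0$, and at least $\ell_j>2^{i-2}e_j$ otherwise. Applying (9) to the sets $E_{2^i}$ and using Lemma 2(a), we obtain for these tasks
$$\sum_ja_{jX}\big(|E\cap I_j|-\ell_j/\Delta\big)^+\le\sum_{i=0}^{i^*}2^{2-i}|E_{2^i}|\le8(i^*+1)|E|.$$
For each $X$, Lemma 1 gives functions $z_j^X$ with integral $|I_j|-\ell_j/\Delta$ and $\sum_ja_{jX}z_j^X\le8(i^*+1)$. Let $g_j$ be their minimum over the resources used by $j$, as in Lemma 3. Then $\int g_j\ge|I_j|-\ell_j=p_j$.

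*Rounding.* Consider an interval on which all $g_j$ are constant. Run the tasks with $g_j\ge1/2$ throughout it, which gives load at most $2c$. Select each other task independently with probability $2g_j$. Discard a selected task $j$ if, on some resource it uses, the total demand $Y$ of the other selected tasks exceeds $\theta=3c+\log_22\Delta$.

Since $2^a\le1+a$ on $[0,1]$, we have $\mathbb E\,2^Y\le e^{2c}\le2^{3c}$. Hence $\Pr[Y>\theta]\le1/(2\Delta)$. The variable $Y$ is independent of the selection of $j$, so $j$ is retained with probability at least $g_j$. Every retained set has demand at most $\theta+1$ on each resource.

Divide the interval among the possible retained sets in proportion to their probabilities. Do this in every such interval, and remove surplus processing. The result is a preemptive schedule with load at most $5c+\log_24\Delta$.

Optimality follows from Corollary 1 with $d=\Delta$ and $k=1$. □

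Preemption is essential in Theorem 3.

**Proposition 1.** *For every $d$, there is an instance in which each resource alone admits a non-preemptive schedule, but every non-preemptive schedule has load at least $d$ on some resource.*

**Proof.** Define an instance for a set $S$ of resources and an interval $J$ recursively. It is empty if $S=\emptyset$. Otherwise, cut $J$ into $2|S|$ equal cells and assign two consecutive cells to each $X\in S$. In each of these two cells, place the instance for $S\setminus\{X\}$. Add one task with window $J$, length two cells, and demand 1 on every resource of $S$.

For resource $X$ alone, place this task on the cells of $X$ and use induction elsewhere. In any common schedule, the task covers a whole cell. By induction, some resource then has load at least $1+(|S|-1)$. Take $S=R$. □

## 5. Conclusion

For constant capacities and given windows, the worst-case capacity gap of the $k$-resource elastic relaxation has been determined at every level $k$, up to a constant factor. Pairs and triples may help on particular instances, as the experiments of Arkhipov et al. (2019) show for pairs. A guarantee independent of $d$, however, requires examining all but $O(\sqrt d)$ resources together.

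Constant capacities cannot simply be dropped from the upper bounds. Take one task that uses all resources and whose window consists of $d$ slots, with a different resource unavailable in each slot. Every proper subset of resources is feasible, but no multiple of the capacities makes the whole set feasible.

Two questions remain open. The instances of Section 3.3 have superpolynomial size in $d$, and we do not know whether polynomial size suffices for every $k$. We also do not know whether the rate $\gamma(d,k)-1=O(x)$ is sharp as $x\to0$.

## References

Arkhipov, D., Battaïa, O., & Lazarev, A. (2019). An efficient pseudo-polynomial algorithm for finding a lower bound on the makespan for the Resource Constrained Project Scheduling Problem. *European Journal of Operational Research*, 275, 35–44.

Azar, Y., Das, R., & Sun, H. (2026). Multidimensional resource scheduling with small demands. arXiv:2609.39349.

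Azar, Y., Naor, J., & Rom, R. (1995). The competitiveness of on-line assignments. *Journal of Algorithms*, 18, 221–237.

Bansal, N., Korula, N., Nagarajan, V., & Srinivasan, A. (2012). Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8, 533–565.

Baptiste, P., Le Pape, C., & Nuijten, W. (1999). Satisfiability tests and time-bound adjustments for cumulative scheduling problems. *Annals of Operations Research*, 92, 305–333.

Bárány, I., Katchalski, M., & Pach, J. (1982). Quantitative Helly-type theorems. *Proceedings of the American Mathematical Society*, 86, 109–114.

Brucker, P., & Knust, S. (2000). A linear programming and constraint propagation-based lower bound for the RCPSP. *European Journal of Operational Research*, 127, 355–362.

Chen, L., Megow, N., & Schewior, K. (2018). An $O(\log m)$-competitive algorithm for online machine minimization. *SIAM Journal on Computing*, 47, 2057–2077.

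Fernandez de la Vega, W., & Lueker, G. S. (1981). Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1, 349–355.

Horn, W. A. (1974). Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21, 177–185.

Im, S., Moseley, B., Pruhs, K., & Stein, C. (2017). An $O(\log\log m)$-competitive algorithm for online machine minimization. arXiv:1708.09046.

Mingozzi, A., Maniezzo, V., Ricciardelli, S., & Bianco, L. (1998). An exact algorithm for the resource-constrained project scheduling problem based on a new mathematical formulation. *Management Science*, 44, 714–729.

Sarpatwar, K., Schieber, B., & Shachnai, H. (2018). The preemptive resource allocation problem. arXiv:1811.07413.
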